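# An Optimal Control Approach to Bit Flipping and Applications to Quasi-Cyclic MDPC Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Syndrome decoding is recast as the training of a deep network with discrete weights, so that bit flipping becomes the method of successive approximations (MSA). We prove an error estimate for the MSA on random quasi-cyclic moderate-density parity-check codes, the codes behind the BIKE cryptosystem. For length $n$, it covers all errors of weight $O(\sqrt n)$ at once and uses no independence assumption. It follows that two binary MSA steps correct $\Omega(\sqrt n)$ adversarial errors, which is the optimal order. With ternary weights, we obtain polynomial-time list decoding up to any constant multiple of the minimum distance. This gives a polynomial-time decoder with the smallest possible failure rate, which we determine up to a factor $1+o(1)$. The results are asymptotic and hold for all but a negligible fraction of keys.

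## 1. Introduction

In cryptosystems built on quasi-cyclic moderate-density parity-check (QC-MDPC) codes (Misoczki et al., 2013; Aragon et al., 2022), decryption amounts to solving
$$e_0h_0+e_1h_1=\sigma\quad\text{in }\mathbb F_2[X]/(X^r-1)$$
for an error $(e_0,e_1)$ of weight $t$. The secret polynomials $h_0,h_1$ have weight $d$, and both $d$ and $t$ are of order $\sqrt r$. Decoding failures leak the key (Guo et al., 2016), so one needs to know which errors an efficient decoder corrects and how often it fails.

To our knowledge, both questions are open for random keys, even asymptotically. The best worst-case guarantee is of order $\sqrt r\log\log r/\log r$ errors (Tillich, 2018), and estimates of the failure rate beyond one iteration rest on modelling assumptions. The key contains only about as much randomness as the error, so the usual union bound over errors fails. There are also real obstructions, called near-codewords (Vasseur, 2021). Experiments suggest that these, together with the low-weight codewords, account for the error floor.

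We answer both questions asymptotically, stating our decoders in the language of Li & Hao (2018) for discrete-weight networks. They update all layers at once by maximizing Hamiltonians, and they judge a change of weights by its effect on the states, with no metric on the weights. With the error bits as weights, this update is bit flipping, and this viewpoint suggests treating the obstructions as large moves with small effect. In the analysis, random sampling lets us replace an arbitrary error by a much shorter description, after which a union bound succeeds.

Sec. 2 sets up the control problem and states the results. Sec. 3 presents the MSA and the central estimate, Theorem 2. Sec. 4 derives the binary and ternary decoders. Related work and open questions follow in Sec. 5 and 6, and the longer proofs are in Appendices A–C.

Throughout, $r\to\infty$ through odd integers, $d/\sqrt r\to a>0$, and $\Lambda:=\log r$. A statement holds *for almost all keys* if it fails with probability $r^{-\omega(1)}$. Implied constants may depend on fixed parameters, but not on the key or the error. Binary vectors are identified with their supports.

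## 2. Decoding as a Control Problem

Let $I_0=\{1,\dots,d\}$ and $I_1=\{d+1,\dots,2d\}$. A *key* is a sequence $s_1,\dots,s_{2d}\in\mathbb Z_r$ whose entries are distinct within each $I_i$, chosen uniformly at random. The support of $h_i$ is $S_i=\{s_l:l\in I_i\}$, and $S:=S_0\cup S_1$.

A *column* is a pair $v=(i,y)\in\{0,1\}\times\mathbb Z_r$, with *position* $y$. It *contains* the checks in $N(v):=y+S_i$. For a set $E$ of columns, $E(c)$ denotes those containing the check $c$. The syndrome of $E$ is $\sigma_c=|E(c)|\bmod 2$, and $E$ is a *codeword* if $\sigma=0$.

### 2.1. The Hamiltonian

Number the columns $1,\dots,2r$ and regard them as layers with weights $\theta_v\in\{-1,0,1\}$. Each check is a sample, with dynamics
$$x_{c,1}=(-1)^{\sigma_c},\qquad x_{c,v+1}=\begin{cases}\theta_vx_{c,v}&c\in N(v),\\ x_{c,v}&\text{otherwise.}\end{cases}$$
The loss is $\sum_c(1-x_{c,2r+1})$. It vanishes at the weights $\theta^*$ that equal $-1$ on the error $E$ and $+1$ elsewhere. The co-state equals $1$ at the output and runs backwards through the same multipliers. Hence the summed Hamiltonian of layer $v$ is affine in its weight, with slope
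$$M_v(\theta)=\sum_{c\in N(v)}(-1)^{\sigma_c}\prod_{u\ne v:\,c\in N(u)}\theta_u=\theta_v^*\sum_{c\in N(v)}\ \prod_{u\ne v:\,c\in N(u)}\theta_u\theta_u^*. \tag{1}$$

### 2.2. Large Moves with Small Effect

For $\gamma\in\mathbb Z_r$, let $Q_\gamma^{ii'}:=\{i\}\times(\gamma+S_{i'})$. The set $w_\gamma:=Q_\gamma^{01}\cup Q_\gamma^{10}$ is a codeword of weight $2d$, since $h_1h_0+h_0h_1=0$. The *near-codeword* $Q^{ii}_\gamma$ has syndrome $\{\gamma+2s:s\in S_i\}$, since $h_i(X)^2=h_i(X^2)$. Flipping its $d$ weights therefore changes no more outputs than flipping one weight. We group these moves into *clusters*
$$T_\gamma:=\{0,1\}\times(\gamma+S),\qquad T_\Gamma:=\bigcup_{\gamma\in\Gamma}T_\gamma .$$
Our results say that there is no other obstruction.

**Theorem 1 (Decoding QC-MDPC Codes).** *Fix $b>0$ and $0<\delta<\frac12e^{-2ab}$, and let $L=\lfloor b/(a\delta)\rfloor$. For almost all keys, the following hold.*

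1. *Two rounds of majority bit flipping correct every error $E$ with $|E|\le b\sqrt r$ and $\max_\gamma|E\cap T_\gamma|\le\delta d$.*
2. *Given any syndrome, all errors of weight at most $b\sqrt r$ having that syndrome can be listed in $O(r^{L+2})$ operations.*
3. *Every codeword of weight at most $b\sqrt r$ is a sum of at most $L$ of the $w_\gamma$. The minimum distance is $2d$.*
4. *Let the error be uniform of weight $t$, with $d\le t\le b\sqrt r$. A polynomial-time decoder attains the least failure rate among all decoders, namely*
$$(1+o(1))\,\frac r2\binom{2d}{d}\binom{2r-2d}{t-d}\Big/\binom{2r}{t}=r^{-d/2}e^{O(d)}. \tag{2}$$
*Two rounds of majority bit flipping have failure rate $\exp(-\Theta(\sqrt r\log r))$.*

**Remark 1.** By part 1, two rounds correct every error of weight at most $\tau d$ whenever $\tau<\frac12e^{-2a^2\tau}$. By parts 2 and 3, every error of weight at most $d-1$ is corrected in polynomial time. No decoder corrects all errors of weight $d$.

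## 3. Successive Approximations for Decoding

An *MSA step* maximizes all the Hamiltonians simultaneously:
$$\theta_v\leftarrow\operatorname{sign}M_v(\theta). \tag{3}$$
The weight is kept if $M_v=0$. For binary $\theta$, the number $\theta_vM_v$ counts satisfied minus unsatisfied checks at $v$. Thus (3) is one round of majority bit flipping (Gallager, 1963). A zero weight removes all checks containing that column from the Hamiltonians of the other layers.

We need two elementary properties of the key. For $Z\subset\mathbb Z_r$, call an index $l$ *$Z$-free* if $z+s_l\ne s_{l_1}+s_{l_2}$ for all $z\in Z$ and all $l_1,l_2\ne l$.

**(A1)** For each $z$, at most $\Lambda$ pairs $l\ne l'$ satisfy $s_l-s_{l'}=z$, and at most $\Lambda$ pairs $(l,l')$ satisfy $2s_l-s_{l'}=z$.

**(A2)** If $|Z|\le 2L$, each of $I_0,I_1$ contains at least $\kappa d$ indices that are $Z$-free, where $\kappa=\kappa(a,L)>0$.

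Both hold for almost all keys (Appendix A). By (A1), two columns share at most $\Lambda$ checks, and two clusters share at most $2\Lambda$ columns. So if $j$ clusters each contain at least $u$ elements of a set $F$, then
$$|F|\ge ju-j^2\Lambda. \tag{4}$$
In particular, when $|E|\le b\sqrt r$, the set
$$\Gamma(E):=\{\gamma:|E\cap T_\gamma|>\delta d\}$$
has at most $L$ elements.

### 3.1. A Uniform Error Estimate

**Theorem 2 (Error Estimate for One MSA Step).** *Let $b,\delta$ be as in Theorem 1, and fix $0\le\varepsilon<e^{-2ab}-2\delta$. For almost all keys, every error $E$ with $|E|\le b\sqrt r$ satisfies*
$$\#\{v\notin T_{\Gamma(E)}:\ \theta^*_vM_v(\mathbf 1)\le\varepsilon d\}<d/\Lambda^2 .$$

*Proof.* See Appendix B. ∎

Thus one step from the all-ones weights is correct nearly everywhere outside at most $L$ clusters. The factor $e^{-2ab}$ is the parity bias of a Poisson variable of mean $ab$, as an independence heuristic would predict. The theorem shows that an adversary who knows the key cannot destroy this bias.

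## 4. Decoders with Discrete Weights

### 4.1. Binary Weights

*Proof of Theorem 1, part 1.* Here $\Gamma(E)=\emptyset$, so fewer than $d/\Lambda^2$ weights are wrong after one step. They affect at most $d/\Lambda$ terms of each sum (1). Hence $\theta_v^*M_v\ge d-2d/\Lambda>0$ for every $v$, and the second step returns $\theta^*$. ∎

### 4.2. Ternary Weights

To handle the clusters, we set their weights to zero.

> **Algorithm 1: Ternary MSA decoder**
>
> Apply (3) to $\mathbf 1$, obtaining $\theta^1$. Then, for every $\Gamma\subset\mathbb Z_r$ with $|\Gamma|\le L$:
>
> 1. Start from $\theta^1$ and set the weights in $T_\Gamma$ to $0$.
> 2. Apply (3) to the columns outside $T_\Gamma$.
> 3. With those bits fixed, solve the syndrome equations for the bits in $T_\Gamma$ by Gaussian elimination.
> 4. Output all solutions of weight at most $b\sqrt r$.

The linear systems have few solutions, by the next lemma, which is proved in Appendix C.

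**Lemma 1.** *Under (A1) and (A2), if $|\Gamma|\le L$, the codewords contained in $T_\Gamma$ are spanned by $\{w_\gamma:\gamma\in\Gamma\}$.*

*Proof of Theorem 1, parts 2 and 3.* Let $|E|\le b\sqrt r$, and consider the pass with $\Gamma=\Gamma(E)$. All checks of columns in $T_\Gamma$ lie in $\Gamma+S+S$.

Let $v=(i,y)\notin T_\Gamma$, and let $l\in I_i$ be $(y-\Gamma)$-free. Then $y+s_l\notin\Gamma+S+S$, because a representation would use the index $l$ and give $y\in\Gamma+S$. So at least $\kappa d$ terms of (1) are nonzero. By Theorem 2, at most $d/\Lambda$ of them have the wrong sign. Step 2 therefore recovers $E$ outside $T_\Gamma$, and $E$ is output. Each pass has at most $2^L$ solutions by Lemma 1 and costs $O(rd^2)=O(r^2)$ operations. This proves part 2.

If $E$ is a codeword, neither MSA step flips a weight. Hence $E\subset T_{\Gamma(E)}$ and Lemma 1 applies. A sum of $j$ distinct $w_\gamma$ has weight $2dj-O(j^2\Lambda)$. Taking $b=3a$ gives the minimum distance. ∎

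### 4.3. The Failure Rate

*Proof of Theorem 1, part 4.* For a fixed set $V$ of $O(d)$ columns and $u=O(d)$,
$$\mathbb P(|E\cap V|\ge u)\le2^{|V|}(t/2r)^u=r^{-u/2}e^{O(d)}. \tag{5}$$
Let $P$ be the probability that $|E\cap w_\gamma|=d$. Then $P=\binom{2d}{d}\binom{2r-2d}{t-d}/\binom{2r}{t}$, and
$$P\ge \frac{d!}{(2r)^d}\Big(1-\frac{t+d}{2r}\Big)^d .$$
Together with (5), this gives $P=r^{-d/2}e^{O(d)}$.

Let $[E]$ be the set of weight-$t$ errors with the syndrome of $E$. Every decoder fails with probability at least $\mathbb E(1-1/|[E]|)$. Equality holds for the decoder that returns the first weight-$t$ output of Algorithm 1.

The other members of $[E]$ are the sets $E\triangle w$, where $w\ne0$ is a codeword with $|E\cap w|=|w|/2$. Part 3, applied with $2b$, shows that $w$ is a sum of at most $L'$ of the $w_\gamma$, for a constant $L'\ge2$.

Let $\mathcal B$ be the event that some union of $L'$ of the $w_\gamma$ contains at least $3d/2$ errors. By (5), $\mathbb P(\mathcal B)=o(P)$. Outside $\mathcal B$, only single $w_\gamma$ can occur as $w$, and at most one does. Therefore
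$$\mathbb E(1-1/|[E]|)=\tfrac12rP+O(r\,\mathbb P(\mathcal B)),$$
which is (2).

Finally, part 1 and (5) bound the failure rate of two rounds by $r^{-\delta d/2}e^{O(d)}$, and (2) bounds it from below. ∎

**Remark 2.** If the decoder tries $\Gamma=\emptyset$ first and stops at its first weight-$t$ output, its expected cost on a uniform error is $O(r^{3/2})$.

## 5. Discussion and Related Work

We first describe what is borrowed. The Hamiltonian form of the iteration (3) and the measurement of a move by its effect on the states follow Li & Hao (2018), who also use ternary weights but do not consider codes. The constant in their error estimate depends on the depth, so it cannot be applied here directly.

The compression in Appendix B is a form of Maurey's empirical method (Pisier, 1981). That method also enters the restricted isometry bounds for random circulant matrices (Krahmer et al., 2014), which concern quadratic forms and lose logarithmic factors. Capping a count before taking a union bound is a device used by Conlon & Gowers (2016). Marking suspect bits as erasures appears in Viderman (2013).

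For worst-case errors, Tillich (2018) showed that one round corrects about $d/(2s)$ errors, where $s$ is the largest overlap of two columns. For random codes this gives the order $\sqrt r\log\log r/\log r$ quoted above. Radius $\Omega(\sqrt r)$ was known for geometric constructions (Bariffi et al., 2022). For random codes without circulant structure, it follows from the expansion argument of Sipser & Spielman (1996). Theorem 1 removes the logarithmic loss for random circulant keys, reaches half the minimum distance, and list decodes beyond it.

For random errors, Santini et al. (2020) give rigorous bounds for one round. Further rounds are analysed under independence or Markov assumptions (Tillich, 2018; Sendrier & Vasseur, 2019; Arpin et al., 2025). The role of near-codewords was identified by Vasseur (2021) and Baldi et al. (2021), and studied experimentally by Arpin et al. (2022). Arpin et al. (2025) also propose a decoder that uses them. The lower bound on the failure rate coming from the $w_\gamma$ is known (Vasseur, 2021; Baldi et al., 2021). What we add is that this bound is asymptotically exact and is attained in polynomial time.

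Our results do not certify a concrete BIKE parameter set. The exceptional fraction of keys is negligible, but our bound on it exceeds (2), so (2) holds key by key and is not a claim about the average over keys. The exponent $L$ can be large, and Algorithm 1 with early stopping is not constant-time.

## 6. Conclusion and Outlook

A sampling and martingale argument gives an estimate for bit flipping that is uniform over all errors of weight $O(\sqrt r)$. It determines the unique decoding radius and the optimal failure rate of random QC-MDPC codes, and both are achieved in polynomial time.

Three questions remain. One is to make the estimate effective at practical lengths. Another is to find an efficient test that rejects the exceptional keys. A third is to locate $\Gamma(E)$ without enumeration.

# Appendix

## A. Proof of (A1) and (A2)

We may take the $s_l$ independent and uniform. They are then distinct within each $I_i$ with probability bounded away from zero. Conditioning on this event gives a uniform key and multiplies failure probabilities by $O(1)$.

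Suppose that no value occurs three times among the $s_l$. This has probability $1-o(1)$ and holds for every key. For either equation in (A1), each index then lies in at most four solutions, and at most two solutions have $l=l'$. So a violation yields $j=\lfloor\Lambda/8\rfloor$ disjoint pairs that solve it. This has probability at most $2r(4d^2/r)^j/j!=r^{-\omega(1)}$. Let $\mathcal G$ be the event that no value occurs three times and (A1) holds.

For (A2), fix $Z$ and $i$, and let $Y$ count the $Z$-free indices in $I_i$. Given $s_l$, reveal the other entries one at a time. The index $l$ is free provided each entry avoids a set of at most $2d|Z|$ values. Thus, for a suitable $\kappa>0$,
$$\mathbb EY\ge d(1-4dL/r)^{2d}\ge3\kappa d .$$

On $\mathcal G$, a given index $l_1$ takes part in equations $z+s_l=s_{l_1}+s_{l_2}$, with $l_1,l_2\neq l$, for at most $|Z|\Lambda$ indices $l$. Hence the restriction of $Y$ to $\mathcal G$ is $(2L\Lambda+1)$-Lipschitz in Hamming distance. Extend this restriction to a $[0,d]$-valued function $\tilde Y$ with the same Lipschitz constant. Since $\mathbb P(\mathcal G)\to1$, we have $\mathbb E\tilde Y\ge2\kappa d$. The bounded differences inequality (McDiarmid, 1989) gives
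$$\mathbb P(\tilde Y<\kappa d)\le\exp(-\Omega(d/\Lambda^2)).$$
A union bound over the $r^{O(1)}$ choices of $Z$ and $i$ proves (A2). ∎

## B. Proof of Theorem 2

We expand the parity in (1) into counts of columns sharing a check. Some coincidences are forced by the identity $(\gamma+s)+s'=(\gamma+s')+s$. We call these links, and show that the remaining coincidences occur at the Poisson rate.

### B.1. Configurations

A *labelling* of a set of columns gives some of them a label in $\mathbb Z_r\times\{0,1\}$. Distinct columns $(i,y)$ and $(i',y')$ are *linked at $c$* if, for some $\gamma$, their labels are $(\gamma,i')$ and $(\gamma,i)$ respectively and $c=y+y'-\gamma$. A column has at most one partner at each check, and two columns are linked at no more than one check. This definition does not involve the key.

Fix integers $q\ge2k\ge0$ and subsets $F_1,\dots,F_q$ of a labelled set. A *configuration* is a tuple $(c;v_1,\dots,v_q)$, with distinct $v_j=(i_j,y_j)\in F_j$, such that:

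- **(a)** the links at $c$ among the $v_j$ are exactly $\{v_1,v_2\},\dots,\{v_{2k-1},v_{2k}\}$;
- **(b)** for each $j>2k$, there is $l_j\in I_{i_j}$ with $c=y_j+s_{l_j}$.

It is *$\ell$-increasing* if one can take $l_{2k+1}<\dots<l_q\le\ell$. This condition is empty when $q=2k$.

Let $q>2k$, $l\in I_i$ and $s\in\mathbb Z_r$. An *$(l,s)$-extension* is a tuple $(c;v_1,\dots,v_q)$ with distinct columns that satisfies (a), in which $(c;v_1,\dots,v_{q-1})$ is an $(l-1)$-increasing configuration and $v_q=(i,c-s)\in F_q$. The set of extensions depends on the key only through $s_1,\dots,s_{l-1}$.

This is our second network. Layer $l$ has the discrete weight $s_l$ and adds the $(l,s_l)$-extensions to a running total. The co-state of that total is $1$, so the number of $(l,s)$-extensions is its Hamiltonian. We compare the actual weight with the relaxed control that is uniform on $\mathbb Z_r$. A bar denotes the average over $s\in\mathbb Z_r$.

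### B.2. Hamiltonian Increments of Sketches

A *sketch* $\omega$ consists of integers $0\le2k<q\le\Lambda$ and $1\le B\le r$, sets of columns $A_1,\dots,A_q$, and a labelling of their union. Put $|\omega|=\sum_j|A_j|$. Let $G^\omega_l(s)$ be the number of distinct last columns among the $(l,s)$-extensions for $A_1,\dots,A_q$, capped at $B$.

**Lemma 2.** *For almost all keys, every sketch and every $\ell\le2d$ satisfy*
$$\Big|\sum_{l\le\ell}\big(G_l^\omega(s_l)-\bar G^\omega_l\big)\Big|\le B\Lambda\sqrt{d(|\omega|+1)}.$$

*Proof.* For independent $s_l$, the summands are martingale differences with conditional range at most $B$. By the Azuma–Hoeffding inequality, the bound fails with probability at most $2e^{-\Lambda^2(|\omega|+1)}$. There are at most $r^{3j+3}$ pairs $(\omega,\ell)$ with $|\omega|=j$. Sum over $j$, and condition as in Appendix A. ∎

From now on, fix a key satisfying (A1) and Lemma 2.

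### B.3. Hamiltonian Increments of Arbitrary Errors

Let $F^\circ$ be any set of at most $b'\sqrt r$ columns, with $b'$ fixed. Define
$$\mathcal C:=\{\gamma:|F^\circ\cap T_\gamma|\ge r^{0.4}\}.$$
By (4), $|\mathcal C|\le r^{0.11}$. Delete from $F^\circ$ the columns whose position has more than one representation $\gamma+s_l$ with $\gamma\in\mathcal C$. By (A1), there are at most $2|\mathcal C|^2\Lambda\le r^{0.23}$ of them.

Call the remaining set $F$. Give $(i,y)\in F$ the label $(\gamma,i')$ when $\gamma\in\mathcal C$ and $y\in\gamma+S_{i'}$. The definitions imply two facts.

- **(L1)** Columns linked at $c$ both contain $c$.
- **(L2)** If distinct $(i,y),(i',y')\in F$ contain $c$ and $y+y'-c\in\mathcal C$, they are linked at $c$.

The *load* of a check is $n(c):=|F(c)|$. By (A1), $\sum_cn(c)(n(c)-1)\le|F|^2\Lambda$. So for $K\ge2$,
$$\sum_{c:\,n(c)>K}n(c)=O(r\Lambda/K). \tag{6}$$

Fix $k$, $q$ and $F_1,\dots,F_q\subset F$. For $2k\le j\le q$, let $W_j^\alpha(\ell)$ count the $\ell$-increasing configurations for $F_1,\dots,F_j$ at checks of load at most $\Lambda^\alpha$. For $l\in I_i$, put
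$$m_l(F_j):=|F_j\cap(\{i\}\times\mathbb Z_r)|/r,\qquad m(F_j):=\sum_lm_l(F_j)=|F_j|d/r.$$

**Lemma 3.** *Let $q>2k$. For each fixed $\alpha\ge1$ there is $\alpha'\ge\alpha$ such that, for all $\ell$,*
$$W_q^\alpha(\ell)\le\sum_{l\le\ell}m_l(F_q)W_{q-1}^{\alpha'}(l-1)+O(r/\Lambda^3),$$
$$\sum_{l\le\ell}m_l(F_q)W_{q-1}^{\alpha}(l-1)\le W_q^{\alpha'}(\ell)+O(r/\Lambda^3).$$

*Proof.* Let $G_l^\alpha(s)$ count the $(l,s)$-extensions at checks of load at most $\Lambda^\alpha$. Distinctness and (a) exclude at most $2q$ choices of the last column. Hence, for any fixed $\alpha$,
$$W_q^\alpha(\ell)=\sum_{l\le\ell}G_l^\alpha(s_l),\qquad \bar G^\alpha_l=m_l(F_q)W_{q-1}^\alpha(l-1)+O(\Lambda^{\alpha q}). \tag{7}$$

Set
$$K=\Lambda^\alpha,\quad D=b'\sqrt r\,K^q,\quad p=\Lambda^{-8}K^{-2q},\quad \Lambda^{\alpha'}=\Lambda^4p^{-q}.$$
Given $s$, the last column determines $c$, and the other columns lie in $F(c)$. So $G_l^\alpha(s)\le D$.

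Form a random sketch by putting each $v\in F_j$ into $A_j$ with probability $p$, independently over $v$ and $j$. Keep the labels, and take $B=\lceil p^qD\rceil$. Write $g_l(s)=p^{-q}\,\mathbb EG_l^\omega(s)$, where the expectation is over this sampling only. Lemma 2 and Jensen's inequality give
$$\sum_{l\le\ell}\big(g_l(s_l)-\bar g_l\big)=O(rK^q\Lambda\sqrt p)=O(r/\Lambda^3). \tag{8}$$

*Upper bound on $g_l$.* Each extension survives with probability $p^q$. Thus, for $l\in I_i$,
$$g_l(s)\le G_l^{\alpha'}(s)+p^{-q}\,\#\{(i,y)\in F:n(y+s)>\Lambda^{\alpha'}\}. \tag{9}$$
By (6), the last term sums over $l$ to $O(r/\Lambda^3)$. This holds both at $s=s_l$ and after averaging over $s$.

*Lower bound on $g_l$.* Call $s$ exceptional if $s\ne s_l$ and $y-s\in\mathcal C$ for the position $y$ of some column of $F$. There are at most $r^{0.62}$ exceptional values.

For any other $s$, we claim that at most $r^{0.4}K^q$ of the extensions counted by $G_l^\alpha(s)$ have a prescribed $j$-th column. This is clear for $j=q$. Let $j<q$ and $v_j=(i',y')$. Since $v_j$ contains $c$, we have $v_q\in T_{y'-s}$.

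- If $y'-s\notin\mathcal C$, there are fewer than $r^{0.4}$ choices of $v_q$, each with at most $K^q$ extensions.
- If $y'-s\in\mathcal C$, then $s=s_l$, so $v_q$ contains $c$. By (L2) it is linked to $v_j$, which (a) forbids.

This proves the claim.

Let $Y$ be the number of extensions counted by $G_l^\alpha(s)$ that survive the sampling. Let $Y'$ count pairs of distinct survivors with the same last column. Two extensions survive independently unless they have the same $j$-th column for some $j$. Therefore
$$\mathbb EY=p^qG_l^\alpha(s)\le B,\qquad \operatorname{Var}Y\le qDr^{0.4}K^q,\qquad \mathbb EY'\le p^{q+1}|F|K^{2q}.$$
Now $G_l^\omega(s)\ge Y-Y'-(Y-B)_+$, and $\mathbb E(Y-B)_+\le\sqrt{\operatorname{Var}Y}\le r^{0.45}\Lambda^{O(1)}$. It follows that
$$g_l(s)\ge G_l^\alpha(s)-O(\sqrt r/\Lambda^8). \tag{10}$$
This holds at $s=s_l$. It also holds after averaging over $s$, since the exceptional values contribute at most $Dr^{-0.38}$.

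Apply (10), (8) and (9) in turn, starting from $\sum_{l\le\ell}G_l^\alpha(s_l)$. With (7), this gives the first inequality. Starting from $\sum_{l\le\ell}\bar G_l^\alpha$ gives the second. ∎

### B.4. Counting Configurations

Call a check *light* if $n(c)\le\Lambda$. Let $W$ count all configurations for $F_1,\dots,F_q$ at light checks. Let $R$ be the same count for $F_1,\dots,F_{2k}$, so that $R$ is the number of light checks when $k=0$.

**Lemma 4.** *For fixed $q$ and $k$,*
$$W=R\prod_{j>2k}m(F_j)+O(r/\Lambda^3),\qquad \sum_{c:\,n(c)>\Lambda}n(c)=O(r/\Lambda^3).$$

*Proof.* Write $W^\alpha$ and $R^\alpha$ for the counts at checks of load at most $\Lambda^\alpha$. Distinct columns at one check use distinct indices in (b). Iterate Lemma 3, and sum over the orderings of these indices. The sum of $\prod_{j>2k}m_{l_j}(F_j)$ over distinct indices is $\prod_{j>2k}m(F_j)+O(r^{-1/2})$. Hence, for every $\alpha$, there is $\alpha'$ with
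$$W^\alpha\le R^{\alpha'}\prod_{j>2k}m(F_j)+O(r/\Lambda^3),\qquad R^\alpha\prod_{j>2k}m(F_j)\le W^{\alpha'}+O(r/\Lambda^3). \tag{11}$$

Use the first inequality with $k=0$ and $q+3$ copies of $F$. Its right side is $O(r)$. The links at a check form a matching, so a check of load $n>\Lambda$ carries at least $(n/2)^{q+3}$ such configurations. Thus, for all fixed $q$ and $\alpha$,
$$\sum_{c:\,\Lambda<n(c)\le\Lambda^\alpha}n(c)^q=O(r/\Lambda^3). \tag{12}$$
By (12), all the superscripts in (11) may be replaced by $1$, which proves the first assertion. The second follows from (12) with $q=1$ and $\alpha=4$, together with (6). ∎

### B.5. From Counts to Parity

*Proof of Theorem 2.* Suppose that $X$ is a set of $\lceil d/\Lambda^2\rceil$ columns outside $T_{\Gamma(E)}$, each satisfying
$$\theta_v^*M_v(\mathbf 1)=\sum_{c\in N(v)}(-1)^{|E(c)\setminus\{v\}|}\le\varepsilon d .$$
Apply Sec. B.3 to $F^\circ=E\cup X$. Replace $E$ by $(E\setminus X)\cap F$, and then $X$ by $X\cap F$. By (A1), each displayed sum changes by $O(d/\Lambda)$. So
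$$\Sigma:=\sum_{v\in X}\sum_{c\in N(v)}(-1)^{|E(c)|}\le(\varepsilon+o(1))|X|d. \tag{13}$$
We still have $|X|d\asymp r/\Lambda^2$, so the errors in Lemma 4 are $o(|X|d)$.

Let $\nu(v,c)$ count the columns of $E(c)$ that are not linked to $v$ at $c$. If $v\in X$ has a label $(\gamma,i)$, then $\gamma$ lies outside the original set $\Gamma(E)$. So $v$ has a partner in $E$ at no more than $\delta d$ checks. Writing $\sum'$ for the sum over $v\in X$ and light $c\in N(v)$, we obtain
$$\Sigma\ge{\sum}'(-1)^{\nu(v,c)}-(2\delta+o(1))|X|d. \tag{14}$$

Put $m=m(E)\le ab+o(1)$, $\mu=ab+1$ and $\eta=(e^{-2ab}-2\delta-\varepsilon)/4$. Let $\beta_j$ be the Taylor coefficients of $e^{\mu(z+z^2)}$. Fix $J$ with $\sum_{j\ge J}2^j\beta_j\le\eta$.

For $k\le J$, let $r\lambda_k$ be the number of ways to choose a light check and a set of $k$ links at it within $E$. Put $\lambda_k=0$ for $k>J$. Then $\lambda_0=1-o(1)$. Also $\lambda_k\le\mu^k/k!$ for large $r$. Indeed, ordering the links and picking one column from each gives a configuration without links, which determines the original choice, and Lemma 4 counts these configurations.

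Define $u_j$ by
$$\sum_ju_jz^j=e^{mz}\sum_k\lambda_kz^{2k},$$
so that $0\le u_j\le\beta_j$. Classify the subsets counted by $\binom{\nu(v,c)}j$ according to their number $k$ of links. Each corresponds to $2^kk!\,(j-2k)!$ configurations for the sets $E,\dots,E,X$. Since $R=2^kk!\,r\lambda_k$, Lemma 4 gives
$${\sum}'\binom{\nu(v,c)}j=(u_j+o(1))|X|d\qquad(j\le J).$$

For every integer $\nu\ge0$, Taylor's theorem for $(1+z)^\nu$ on $[-2,0]$ shows that
$$\Big|(-1)^\nu-\sum_{j<J}(-2)^j\binom\nu j\Big|\le2^J\binom\nu J .$$
Consequently,
$$\frac1{|X|d}{\sum}'(-1)^{\nu(v,c)}\ge e^{-2m}\sum_k4^k\lambda_k-2\eta-o(1)\ge e^{-2ab}-2\eta-o(1).$$
The last step uses the fact that links within $E$ contribute with positive sign. By (14), $\Sigma\ge(\varepsilon+2\eta-o(1))|X|d$, contradicting (13). ∎

## C. Proof of Lemma 1

Let $w\subset T_\Gamma$ be a codeword. Call a column of $T_\Gamma$ *simple* if its position has exactly one representation $\gamma+s_l$ with $\gamma\in\Gamma$. By (A1), all but $O(\Lambda)$ columns of $T_\Gamma$ are simple.

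Let $v=(i,y)\in Q_\gamma^{ii'}$ be simple, with $y=\gamma+s_{l_0}$. Let $l\in I_i\setminus\{l_0\}$ be $(y-\Gamma)$-free. Any representation $y+s_l=\gamma'+s_{l_1}+s_{l_2}$ with $\gamma'\in\Gamma$ must use $l$. Simplicity then forces $\gamma'=\gamma$ and $\{l_1,l_2\}=\{l_0,l\}$. So exactly two columns of $T_\Gamma$ contain the check $y+s_l$, namely $v$ and $(i',\gamma+s_l)$. The codeword $w$ takes the same value on both.

Given two simple columns of $Q_\gamma^{ii'}$, (A2) provides an index $l$ that works for both and for which $(i',\gamma+s_l)$ is simple. Hence $w$ is constant on the simple columns of $Q_\gamma^{ii'}\cup Q_\gamma^{i'i}$. After subtracting suitable $w_\gamma$, it is therefore a sum of at most $2L$ near-codewords and $O(\Lambda)$ single columns.

The syndromes of these summands have size $d$, and by (A1) any two share at most $\Lambda$ checks. Since $d\gg\Lambda^2$, each contains a check belonging to no other. Their sum is zero, so there are no such summands. ∎
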